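# Recovering Shared Local Features of Functional Data from Pairwise Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian local clustering of functional data gives each wavelet coefficient its own Dirichlet process prior and measures similarity by the proportion of coefficients that two curves share exactly. This index was proposed as an alternative to the $L_2$-distance. We ask whether the distances nevertheless determine it. For $N\to\infty$ curves drawn from the prior with a fixed concentration parameter, we answer the question outside two critical windows. Suppose there are $p\to\infty$ coefficients and each base measure has the same fixed nonatomic mass $\theta$. If $\theta\ge3/2$, there is a sharp threshold at $N=\sqrt{\theta p\log p}$. If $\theta<3/2$, a different obstruction takes over and the critical order is $p^{2/(2\theta+1)}$. Above the threshold, with probability tending to one, the exact distances determine the partitions of the curves induced by all the coefficients, with no knowledge of the basis. Below it, no estimator recovers even the similarity matrix exactly. The same dichotomy holds for the posterior of the similarity matrix given noisy distances, when the noise tends to zero first. We do not give an efficient algorithm.

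**Keywords:** Dirichlet process prior, wavelets, similarity matrix, identifiability, phase transition.

## 1 Introduction

Hierarchical clustering starts from a matrix that records how alike each pair of observations is. For functional data the default is the matrix of $L_2$-distances. It requires no choice of basis, but it adds together differences from all locations and scales. Suarez and Ghosal (2016) proposed to count exact matches among wavelet coefficients instead. They modeled the matches with independent Dirichlet processes, and showed that the posterior finds the partition of the curves at each coefficient as the noise vanishes.

The two matrices appear to carry different information. Two curves at a given distance may differ in one coefficient or in all of them, and a change of orthonormal basis preserves distances while generally destroying matches. In the models of Ray and Mallick (2006) and Crandell and Dunson (2011), whole curves are tied, so a tie is simply a zero distance. Only when sharing is local does the following question arise: *can the similarity matrix be computed from the distance matrix?* If so, the index is a property of the sample of curves, and the basis in which they share features need not be known. Recent asymptotic theory for Dirichlet process clustering, such as Ascolani (2026), concerns a single mixture in known coordinates and does not address this.

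The closest results come from matrix factorization. With $N$ curves and $p$ coefficients, Spielman, Wang, and Wright (2012) proved that an unknown invertible basis and random sparse coefficients are identifiable once $N$ is of order $p\log p$. Chen, Song, Tao, and Zhang (2022) recovered a random sparse Boolean matrix from its Gram matrix, with $N$ at least of order $p$. Kueng and Tropp (2021) recovered binary factors under a condition that forces $N$ to be at least of order $p^2$. In factor analysis with a known pattern of zeros, Sturma et al. (2025) gave criteria for identifiability, and Drton et al. (2023) showed that counting parameters can give the wrong dimension. In our problem the pattern is unknown, the coefficients are real and may all be nonzero, and $N$ may be close to $\sqrt p$.

We show that, under the prior, there are two obstructions to recovery. One is that the distinct coefficient values outnumber the distances. The other is that the same curve is the sole dissenter at two coefficients. When both are avoided, the simplest coordinate representation of the distances is the true one. When either is clearly present, the similarity matrix cannot be recovered. This converse does not follow from counting dimensions, because the similarity matrix is a coarse, discrete summary of the coefficients.

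Sections 2–4 set up the problem, and Section 5 describes the relevant features of the prior. Section 6 states the main results, and Section 7 applies them to standard hyperparameters. Longer proofs are in Appendix A.

## 2 The Model

Consider $N$ curves $f_i=\sum_{j=1}^p\beta_j(i)\psi_j$, where $\psi_1,\dots,\psi_p$ are the orthonormal wavelets at levels $0,\dots,m-1$. Thus $p=2^m-1$, and coefficient $j$ has level $l(j)=\lfloor\log_2j\rfloor$. We write $\beta_j\in\mathbb R^N$ for the vector of $j$th coefficients. The average of $r$ replications of the white noise experiment gives

$$b_j(i)\overset{\text{ind}}{\sim}N\big(\beta_j(i),\sigma^2/r\big),\tag{1}$$

with $\sigma^2$ known. Unless stated otherwise, limits are taken as $N\to\infty$, and $m$ may depend on $N$. Throughout,

$$n=\binom N2,\qquad \ell=\log N.$$

"With high probability" means with probability tending to one. The letters $c$ and $C$ denote positive constants that do not depend on $N$.

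## 3 Prior Distributions

We use the prior of Suarez and Ghosal (2016). Independently over $j$,

$$\beta_j(1),\dots,\beta_j(N)\mid G_j\overset{\text{iid}}{\sim}G_j,\qquad G_j\sim\mathrm{DP}\big(M,\ \pi_jN(0,\tau_j^2)+(1-\pi_j)\delta_0\big).\tag{2}$$

Here $\tau_j^2=\nu_12^{-\gamma_1l(j)}$, and $M,\nu_1>0$ and $\gamma_1\ge0$ are fixed. The probability $\pi_j\in[0,1]$ is any function of the level $l(j)$, and may depend on $N$. We call $\theta_j=M\pi_j$ the *nonatomic mass*. All probabilities below refer to curves drawn from (2).

Coefficient $j$ partitions the curves into *blocks* on which $\beta_j$ is constant. Let $d_j$ be the number of blocks minus one.

## 4 The Similarity Matrix and the Distance Matrix

The two matrices of interest are

$$S(i,i')=\frac1p\sum_{j=1}^p\mathbb 1\{\beta_j(i)=\beta_j(i')\},\qquad D(i,i')=\|f_i-f_{i'}\|_2^2=\sum_{j=1}^p\{\beta_j(i)-\beta_j(i')\}^2 .$$

Let $D_r$ be defined like $D$, with $b_j$ in place of $\beta_j$. It is the maximal invariant of the data under an orthogonal change of basis and the addition of a common curve.

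A *representation* of $D$ is a finite list of nonconstant vectors $x_k\in\mathbb R^N$ such that $D(i,i')=\sum_k\{x_k(i)-x_k(i')\}^2$ for all $i,i'$. We identify lists that differ only in order, signs and additive constants. Every orthonormal basis of a finite-dimensional space containing the curves supplies a representation.

The *size* of a representation is the sum over $k$ of the number of distinct entries of $x_k$ minus one. Its *mismatch count* is $\sum_k\#\{i<i':x_k(i)\ne x_k(i')\}$. A representation is *simplest* if it has minimal size and, subject to that, minimal mismatch count. When there is a unique simplest representation, put

$$\hat S(i,i')=1-p^{-1}\#\{k:x_k(i)\ne x_k(i')\},$$

and otherwise put $\hat S=0$. This estimator uses only $D$ and the normalizing constant $p$.

## 5 Interpretation of Prior Characteristics

Call a coefficient *solitary* if its blocks have sizes $N-1$ and $1$. Two numbers govern recovery:

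$$\Lambda=\sum_j\theta_j,\qquad q=\text{the expected number of solitary coefficients}.$$

The expected number of distinct nonzero values, summed over coefficients, is asymptotic to $\Lambda\log N$. It is to be compared with the number $n$ of distances. The quantity $q$ is to be compared with $\sqrt N$, the scale at which two solitary coefficients first single out the same curve. The favorable regime is

$$\Lambda\log N\le(1-\epsilon)N^2/2\ \text{ for a fixed }\epsilon>0,\qquad q=o(\sqrt N).\tag{3}$$

Call a block *small* if it has at most $\ell^5$ members, and *large* otherwise. A coefficient is *regular* if it has at least four large blocks. It is *exceptional* if it is neither regular nor constant. Let $k_j$ be the number of small blocks and $s_j$ the size of the second largest block.

**Proposition 1.** *With constants depending only on $M$,*

$$q\asymp\sum_j\theta_j\big\{(M-\theta_j)N^{-\theta_j}+N^{-M}\big\},\qquad\sum_j\theta_jN^{-\theta_j}\le C\ell q.\tag{4}$$

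*Under (3), the following hold with high probability.*

1. *$\sum_jd_j\le(1-\epsilon/2)n$, and no coefficient has more than $\ell^2$ blocks.*
2. *At most $N^{0.51}$ coefficients are exceptional, and $o(\sqrt N)$ of these have a block of size at least $N-2$.*
3. *$\sum_{j\text{ regular}}k_j/s_j=o(N)$.*

## 6 Recovery Results

The first result shows that in the favorable regime the distances contain all of the local sharing.

**Theorem 1.** *Under (3), with high probability the nonconstant vectors $\beta_j$ form the unique simplest representation of $D$. In particular, $P(\hat S=S)\to1$.*

The distances therefore give the list of partitions, although they cannot say which wavelet each partition belongs to. The next result shows that both conditions in (3) are needed. Its estimators may use the hyperparameters and may be randomized.

**Theorem 2.** *Suppose that either*

1. *$q/\sqrt N\to\infty$, or*
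2. *$\Lambda\log N\ge(1+\epsilon)N^2/2$ for a fixed $\epsilon>0$.*

*Then $P(\tilde S=S)\to0$ for every sequence of estimators $\tilde S$ based on $D$. If the second condition holds with $\Lambda$ replaced by $\Lambda'=\sum_{j:\theta_j>1}\theta_j$, then moreover, with high probability,*

$$\frac1n\sum_{i<i'}p\,|\tilde S(i,i')-S(i,i')|\ge N^{1/30}.\tag{5}$$

The left side of (5) is the average error in the number of shared coefficients.

We now return to noisy data. Let $\alpha_{N,r}$ be the expected posterior probability, given only $D_r$, of the realized similarity matrix.

**Theorem 3.** *Under (3), $\lim_{N\to\infty}\liminf_{r\to\infty}\alpha_{N,r}=1$. Under either condition of Theorem 2, $\lim_{N\to\infty}\sup_r\alpha_{N,r}=0$.*

*Proof.* Let $a_r=\mathrm E\max_s\Pi(S=s\mid D_r)$, which is the best probability of recovering $S$ from $D_r$. Since $\alpha_{N,r}=\mathrm E\sum_s\Pi(S=s\mid D_r)^2$, we have $a_r^2\le\alpha_{N,r}\le a_r$.

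Fix $N$. The finitely many sets $\{\hat S=s\}$ are semialgebraic, and they contain disjoint compact sets carrying all but an arbitrarily small part of the law of $D$. Assign $D_r$ to the nearest of these compact sets. Since $D_r\to D$ in probability, $\liminf_ra_r\ge P(\hat S=S)$, and Theorem 1 applies.

Configurations with the same distances are congruent, and the noise is isotropic. Hence the law of $D_r$ given the curves depends only on $D$. An estimator based on $D_r$ is thus a randomized estimator based on $D$, and Theorem 2 applies. □

## 7 Applications to Standard Priors

### 7.1 A Common Inclusion Probability

Let $\theta_j=\theta\in(0,M]$ be fixed, and let $N,p\to\infty$. Then $\Lambda=\theta p$, and (4) gives $q\asymp pN^{-\theta}$. Theorems 1 and 2 yield the following, for every fixed $\epsilon>0$.

| | $S$ is recovered with high probability | Every estimator fails with high probability |
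|---|---|---|
| $\theta\ge3/2$ | $N\ge(1+\epsilon)\sqrt{\theta p\log p}$ | $N\le(1-\epsilon)\sqrt{\theta p\log p}$ |
| $\theta<3/2$ | $N/p^{2/(2\theta+1)}\to\infty$ | $N/p^{2/(2\theta+1)}\to0$ |

For $\theta>1/2$, the critical number of curves is $o(p)$. The partitions are then identified while the curves still span a vanishing fraction of the dimensions. For $\theta\ge3/2$, the best attainable average error in (5) jumps from zero to at least a power of $N$ across the threshold. For $\theta<3/2$, decreasing $\theta$ reduces the number of unknowns and yet increases the number of curves required.

### 7.2 Decaying Inclusion Probabilities

Let $\pi_j=\min(1,\nu_22^{-\gamma_2l(j)})$ with fixed $\nu_2,\gamma_2>0$. Only $O(\ell^{1/\gamma_2})$ coefficients have $\pi_j>1/\ell$, and each of the others contributes an amount of order $\theta_j$ to $q$. Recovery therefore holds if $N/\Lambda^2\to\infty$ and fails if $N/\Lambda^2\to0$. The critical order of $N$ is $p^{2(1-\gamma_2)}$ for $\gamma_2<1$, and $(\log p)^2$ for $\gamma_2=1$. For $\gamma_2>1$, any $N\to\infty$ suffices.

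## 8 Discussion

Under the prior and condition (3), the exact-match similarity matrix agrees with a function of the distance matrix with high probability. This does not mean that the two matrices give the same dendrogram. The function uses all the distances jointly, and we know no efficient way to compute it.

Theorem 3 does not say how small the noise must be. We have also kept $M$ fixed, and have not treated the windows $\Lambda\log N\sim N^2/2$ and $q\asymp\sqrt N$. The exponent in (5) has not been optimized.

## Appendix A: Proofs

*Proof of Proposition 1.* Drop the index $j$. The partition arises from an Ewens partition with parameter $M$, by declaring each block nonzero with probability $\pi$ and merging the other blocks. By the formula of Ewens (1972), the probability of $\kappa_i$ nonzero blocks of each size $i$ and $z=N-\sum i\kappa_i$ zeros is

$$\frac{N!}{(M)_N}\,a_zW(\kappa),\qquad a_z=\frac{(M-\theta)_z}{z!},\qquad W(\kappa)=\prod_{i\le N}\frac{(\theta/i)^{\kappa_i}}{\kappa_i!},$$

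where $(M)_N$ is the rising factorial. We have $N!/(M)_N\asymp N^{1-M}$ and, uniformly in $\theta$ and $z\ge1$, $a_z\asymp(M-\theta)z^{M-\theta-1}$. The probability of being solitary is

$$\frac{N!}{(M)_N}\Big(\theta a_{N-1}+\frac{\theta M}{N-1}\Big).$$

This gives the first part of (4). The second part follows from $u+N^{-u}\ge c/\ell$ for $u\ge0$. The same formula shows that the expected number of coefficients with a block of size $N-2$ is $O(q)$.

The number of nonzero blocks is at least $d$, and is a sum of independent indicators with total mean $\theta(\ell+O(1))$. It is at least $k$ with probability at most $(C\theta\ell)^k/k!$. Chebyshev's inequality and a union bound give assertion 1.

For the rest we use a Poisson comparison, in the spirit of Arratia, Barbour, and Tavaré (1992). Let $\kappa_i^*$, $i\le N$, be independent Poisson variables with means $\theta/i$. Write $\kappa^{*+i}$ for $\kappa^*$ with one block of size $i$ added. For every $g\ge0$,

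$$\mathrm Eg(\kappa)\le C\,\mathrm E\big[g(\kappa^*)+\theta\max_ig(\kappa^{*+i})\big].\tag{6}$$

To see this, insert the factor $1=(z+\sum i\kappa_i)/N$ in the sum defining $\mathrm Eg(\kappa)$. Note that $i\kappa_iW(\kappa)$ is $\theta$ times the weight $W$ with one block of size $i$ removed. Both $za_z$ and $\sum_{z\le N}a_z$ are at most $CN^{M-\theta}$, and $W(\kappa)\le CN^\theta P(\kappa^*=\kappa)$. This proves (6).

An exceptional coefficient has a nonzero block, and at most three large nonzero blocks. By (6), this has probability at most $C\theta\ell^4(\ell^5/N)^\theta$. Markov's inequality and (4) give assertion 2.

If $s_j\le s$, at most one nonzero block has size above $s$. Also, $k_j$ exceeds the number of small nonzero blocks by at most one. For $\ell^5\le s\le N$, (6) therefore gives

$$\mathrm E[k_j;\ j\text{ regular},\ s_j\le s]\le C\min(\log\ell,\theta_j\ell)\,(s/N)^{\theta_j}\{1+\log(N/s)\}.$$

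Multiply by $2/s$ and sum over the powers of two in this range to bound $\mathrm E[k_j/s_j;\ j\text{ regular}]$. Coefficients with $\theta_j>5/4$ contribute at most $C\Lambda(\log\ell)/N=o(N)$ in total. The others contribute at most $C\ell^3N^{1/4}\sum\theta_jN^{-\theta_j}=o(N)$. Assertion 3 follows. □

**Notation for Theorem 1.** Over a field $\mathbb F$ of characteristic other than two, let $\mathcal X=\mathbb F^N/\mathbb F\mathbf 1$, and let $e_i$ be the class of the $i$th unit vector. Identify the symmetric square $\mathrm{Sym}^2\mathcal X$ with $\mathbb F^n$ through

$$xy=\big(\{x(i)-x(i')\}\{y(i)-y(i')\}\big)_{i<i'}.$$

This is an isomorphism, since the products $-e_ie_{i'}$ with $i<i'$ map to the standard basis. In this notation, $D=\sum_j\beta_j^2$. The product is that of linear forms in a polynomial ring. Hence factorization is unique and, for any subspace $Z$,

$$0\ne xy\in\mathrm{Sym}^2Z\quad\Longrightarrow\quad x,y\in Z.\tag{7}$$

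Let $|x|$ be the number of entries of $x$ that differ from its most frequent value. This weight is subadditive.

Let $V_j\subset\mathcal X$ be the span of the block indicators of coefficient $j$, so that $\dim V_j=d_j$. Let $V_j^0$ be the span of the indicators of its small blocks, and let $A_j$ be the union of those blocks. Every $v\in V_j\setminus V_j^0$ has $|v|>\ell^5$. A rational subspace is reduced modulo 3 by reducing its integer points, which preserves its dimension.

Until the end of the proof of Theorem 1, discard the constant coefficients and condition on block sizes satisfying Proposition 1. At most $N^2$ coefficients remain, and $|A_j|\le\ell^7$. The partitions are independent uniform arrangements of blocks of the given sizes. The *coordinates* of $\beta_j$ are the $d_j$ differences between its block values and one reference block value. Given the partitions, all these coordinates have a joint density, so they are almost surely algebraically independent over $\mathbb Q$.

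The first part of the next lemma is the familiar argument of Odlyzko (1988). The second uses an echelon form, as in Anari et al. (2018), but allows the two factors to be dependent.

**Lemma 1.** *Work over $\mathbb F_3$.*

1. *If $x$ is a uniform rearrangement of a fixed vector of length at most $N$, and $R$ is an affine subspace of codimension at least $k$, then $P(x\in R)\le(N+1)^3e^{-k|x|/N}$.*
2. *Fix $\delta>0$. Let $x,y$ arise by applying one uniform permutation to two fixed vectors of length $N$ with weights at least $s$. If $T\subset\mathbb F_3^n$ is a subspace of codimension at least $\delta N^2$, then $P(xy\in T)\le N^{11}e^{-\delta s/5}$ for large $N$.*

*Proof.* Replace the entries, or pairs of entries, by independent draws from their empirical law. The original frequencies are the most likely ones, so this costs a factor of at most $(N+1)^3$, respectively $(N+1)^9$. Weights below refer to the original vectors. For part 1, membership in $R$ determines $k$ entries from the others. Each takes its required value with probability at most $1-|x|/N$.

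For part 2, let $U_i$ consist of the arrays in $T^\perp$ supported on pairs within $\{1,\dots,i\}$. Taking the $i$th row embeds $U_i/U_{i-1}$ in $\mathbb F_3^{i-1}$. The dimensions of these quotients sum to at least $\delta N^2$, so at least $\delta N/2$ of them are at least $\delta N/2$. For each such index $i$, let $H_i$ be the space of those rows whose entries sum to zero. If $\omega\in U_i$ has row $a\in H_i$, then

$$\langle\omega,xy\rangle=-\langle a,\ x(i)y+y(i)x\rangle+\text{a function of the first }i-1\text{ pairs of entries}.$$

Thus, given the first $i-1$ pairs, two values of $(x(i),y(i))$ compatible with $xy\in T$ differ by some $(u,v)$ with $uy+vx\perp H_i$.

Call $(u,v)\ne0$ *light* if $|uy+vx|<s/2$. By the argument for part 1, the probability that some nonzero $(u,v)$ which is not light satisfies $uy+vx\perp H_i$, for one of our indices, is at most $8Ne^{-\delta s/5}$.

Suppose this has not occurred at index $i$. There is at most one light direction, since two would give $|x|<s$. If there is none, $(x(i),y(i))$ is determined. If $(u,v)$ is light, then $uy(i)-vx(i)$ is determined. In that case $u\ne0$ and $|uy-vx|\ge|2uy|-|uy+vx|>s/2$. Either way, the $i$th pair is compatible with conditional probability at most $1-s/(2N)$. Multiplying over our indices gives the total bound $(N+1)^9(8N+1)e^{-\delta s/5}$. □

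**Lemma 2.** *Let $J$ be a set of regular coefficients, and let $Z$ be a fixed rational subspace with $\dim Z\le N^{0.6}$. With probability $1-o(N^{-2})$, uniformly in $J$ and $Z$, the relation*

$$\sum_{j\in J}\beta_jv_j\in\mathrm{Sym}^2Z,\qquad v_j\in V_j,\tag{8}$$

*forces every $v_j$ to vanish.*

*Proof.* The conclusion says that a certain matrix has full column rank. Its minors are integer polynomials in the coordinates of the $\beta_j$. It therefore suffices to prove the conclusion over $\mathbb F_3$, with $\beta_j$ replaced by the indicator $y_j$ of its second largest block.

*Step 1: large blocks.* The space $\mathrm{Sym}^2Z+\sum_{k\in J\setminus\{j\}}y_kV_k$ is independent of partition $j$ and has codimension at least $\epsilon N^2/5$. Apply Lemma 1(2) to $y_jv$, for each $j$ and each of the at most $3^{\ell^2}$ assignments of block values giving $v\notin V_j^0$. Except with probability $o(N^{-2})$, every solution of (8) has $v_j\in V_j^0$ for all $j$.

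*Step 2: counting the remaining candidates.* For a fixed subspace $R$,

$$\mathrm E\dim(V_j^0\cap R)\le2k_j\dim R/N.\tag{9}$$

Indeed, suppose $k_j\ge1$. Fix all but one point of each small block, and complete the blocks in $\lceil N/(2k_j)\rceil$ ways, using new points each time. Fewer than $N$ points are used, so the resulting spaces are linearly independent in $\mathcal X$. After a common uniform permutation, each is distributed as $V_j^0$. Their intersections with $R$ have total dimension at most $\dim R$, which gives (9).

Order $J$ by nonincreasing $s_j$. In a nonzero tuple $(v_j)$ with $v_j\in V_j^0$, call $j$ a *pivot* if $v_j$ is outside the span of its predecessors. The *skeleton* of the tuple is the list of pivots $j_1<\dots<j_\rho$, together with the values of their vectors on their small blocks. We have $\rho\le N-1$, and there are at most $(N^23^{\ell^2})^\rho\le e^{2\ell^2\rho}$ possible skeletons of length $\rho$. For each, put

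$$R_j=\mathrm{span}\{v_{j_a}:j_a<j\},\qquad\Delta=\sum_{j\text{ not a pivot}}\dim(V_j^0\cap R_j),\qquad s_*=\sum_{a=1}^\rho s_{j_a}\ge\rho\ell^5.$$

At most $3^\Delta$ tuples have this skeleton. Given the small blocks of the pivots, the terms of $\Delta$ are independent and lie in $[0,\ell^2]$. By (9) and Proposition 1(3), their total mean is at most

$$\frac2N\sum_a\sum_{j>j_a}k_j\le\frac{2s_*}N\sum_{j\in J}\frac{k_j}{s_j}=o(s_*).$$

The bound $e^u\le1+2u$ on $[0,1]$ now gives $P(\Delta>s_*/10)\le e^{-s_*/(20\ell^2)}\le e^{-\rho\ell^3/20}$. Hence, except with probability $o(N^{-2})$, every skeleton has $\Delta\le s_*/10$.

*Step 3: excluding each candidate.* Condition on all small blocks and fix a tuple. Reveal $y_j$ for the nonpivots, and then $y_{j_\rho},\dots,y_{j_1}$ in that order. In $\mathrm{Sym}^2(\mathcal X/R_{j_a})$, the terms of the pivots before $j_a$ vanish, while $v_{j_a}$ remains nonzero. By (7), relation (8) confines $y_{j_a}$ to one coset of $Z+R_{j_a}$, determined by what has already been revealed.

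On the positions outside $A_{j_a}$, this restriction has codimension at least $N-a-2N^{0.6}$, and $y_{j_a}$ has weight $s_{j_a}$. Since $s_{j_a}$ is nonincreasing in $a$, Chebyshev's sum inequality gives $\sum_as_{j_a}(1-a/N)\ge s_*/2$. By Lemma 1(1), the tuple satisfies (8) with probability at most $(N+1)^{3\rho}e^{-0.4s_*}$. As $3^{s_*/10}\le e^{0.2s_*}$, the union bound over all tuples is at most

$$\sum_{\rho\ge1}e^{2\ell^2\rho}(N+1)^{3\rho}e^{-0.2\rho\ell^5}=o(N^{-2}).\qquad\square$$

**Lemma 3.** *Let $Z=\sum_{j\text{ exceptional}}V_j$. With high probability:*

1. *Every regular $j$ has $\dim(V_j+Z)/Z\ge3$. Any $N/2$ or fewer regular vectors $\beta_j$ are linearly independent modulo $Z$.*
2. *The exceptional coefficients split into groups of size one or two, and $Z$ is the direct sum of the groups' spans. In a group $\{j,k\}$, the space $V_j\cap V_k$ is spanned by some $e_i$, and at most one member has a block of size at least $N-2$.*

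*Proof.* For a fixed rational subspace $R$ of dimension at most $2N/3$,

$$P(V_j\cap R\not\subset V_j^0)\le e^{-\ell^5/5}.\tag{10}$$

To see this, condition on the small blocks. On the event in (10), $R+V_j^0$ contains a nonzero combination of the indicators of the large blocks other than the largest. Choose its coefficients to be coprime integers and reduce modulo 3. There are at most $3^{\ell^2}$ possible reductions. On the positions outside $A_j$, each has weight above $\ell^5$ and is confined to a space of codimension at least $N/4$. Lemma 1(1) gives (10).

We have $\dim Z\le N^{0.51}\ell^2$. When $j$ is regular and $V_j\cap R\subset V_j^0$, adding $V_j$ to $R$ raises the dimension by at least three. Taking $R=Z$ proves the first claim.

Now suppose that $h\le N/2$ regular spaces together span fewer than $h$ dimensions modulo $Z$. When they are added to $Z$ in turn, the running span has dimension at most $2N/3$, and the event in (10) occurs at least $2h/3$ times. The probability that this happens for some such family is at most $\sum_{h\ge1}N^{2h}2^he^{-2h\ell^5/15}=o(1)$. Rado's (1942) theorem states that subspaces have linearly independent representatives if every $h$ of them span at least $h$ dimensions. Algebraic independence makes the $\beta_j$ such representatives. This proves part 1.

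For part 2, apply (10) to each exceptional $j$, with $R$ the span of the other exceptional spaces. With high probability, any relation $\sum v_j=0$ among exceptional spaces has all $v_j\in V_j^0$. Represent $v_j$ by a vector supported on $A_j$. These sets do not cover all the curves, so the relation holds in $\mathbb R^N$.

The $A_j$ are at most $N^{0.51}$ independent uniform sets of size at most $\ell^7$. By a union bound, with high probability none meets two others and no two share two points. All relations therefore come from disjoint pairs of spaces sharing some $e_i$, and these pairs are our groups of size two. Finally, the $o(\sqrt N)$ coefficients with a block of size at least $N-2$ have $|A_j|\le2$, so their sets are disjoint with high probability. □

*Proof of Theorem 1.* We adapt the tangent space and trisecant arguments used for secant varieties (Chiantini and Ciliberto, 2002; Chiantini and Ottaviani, 2012) to competitors with arbitrary partitions.

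Work on the event of Lemma 3. Apply Lemma 2 to $Z$ and all regular coefficients. For each regular $j$, apply it also to $Z+V_j$ and the other regular coefficients. In each case we condition on the partitions that define the subspace. All these conclusions hold together with high probability. Regard each regular coefficient as a group of size one.

*Step 1: the true representation has minimal size.* The sum $T=\sum_j\beta_jV_j$ is direct. By Lemmas 2 and 3, this needs checking only within a group $\{j,k\}$. One member, say $j$, has $d_j\ge2$, so $\beta_j\notin V_k$. Unique factorization then excludes $\beta_jv=\beta_kw\ne0$ with $w\in V_k$.

The Jacobian of $D$ with respect to the coordinates of the $\beta_j$ thus has rank $d=\sum d_j$. Hence the field $\mathbb Q(D)$ has transcendence degree $d$. The coordinates of any representation generate a field containing $\mathbb Q(D)$, so its size is at least $d$.

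Let $(x_k)$ be a representation of size $d$, with block spaces $V_k'$. Let $\mathbb K\subset\mathbb R$ be the field generated by the coordinates of both representations. Each set of coordinates is a transcendence basis of $\mathbb K$. A derivation of $\mathbb K$ can therefore be prescribed arbitrarily on either set. Working over $\mathbb K$, we obtain

$$T=\sum_j\beta_jV_j=\{\partial D:\partial\text{ a derivation of }\mathbb K\}=\sum_kx_kV_k'.\tag{11}$$

*Step 2: each competing vector belongs to one group.* Fix $x=x_k$. Choose $\partial$ with $\partial x=x$ that vanishes on the other competing vectors, and put $v_j=\partial\beta_j\in V_j$. Differentiating $D$ gives $x^2=\sum_j\beta_jv_j$. The last expression in (11) shows that $\partial T\subset T$. Differentiating $\beta_jw$ for rational $w\in V_j$ then gives $v_jV_j\subset T$.

Let $j$ be regular. Lemma 2 for $Z+V_j$ shows that $v_jV_j\subset\beta_jV_j+\mathrm{Sym}^2Z$. Choose $w\in V_j$ outside $Z+\mathbb K\beta_j$, and apply (7) to $v_jw$ modulo $\beta_j$. It follows that $v_j=\lambda_j\beta_j$ for some $\lambda_j\in\mathbb K$. Thus

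$$x^2=\sum_{j\in I}\lambda_j\beta_j^2+\Theta,\qquad\Theta=\sum_{j\text{ exceptional}}\beta_jv_j,\tag{12}$$

where $I$ is the set of regular $j$ with $\lambda_j\ne0$.

Let $F=\mathrm{Sym}^2Z+\mathrm{span}\{\beta_j^2:j\in I\}$. For $j\in I$ and $w\in V_j$, apply to (12) the derivation that sends $\beta_j$ to $w$ and the other true vectors to zero. Since $Z$ is rational, this gives $\beta_jw\in x\mathcal X+F$. Comparing dimensions modulo $F$ and using Lemma 2,

$$2|I|\le\sum_{j\in I}(d_j-1)\le N-1.$$

By Lemma 3, the contributions of the different groups to (12) are supported on linearly independent subspaces. Their ranks therefore add. Since $x^2$ has rank one, it lies in $\sum_{j\in g}\beta_jV_j$ for a single group $g$.

Because $T$ is a direct sum, the squares of the competing vectors assigned to $g$ add up to $\sum_{j\in g}\beta_j^2$. These vectors are real, so they lie in the span of the $\beta_j$, $j\in g$.

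*Step 3: comparison within a group.* We show that, in each group, the competing vectors have a larger mismatch count than the true ones unless they agree with them up to sign. This is immediate whenever each competing vector is a multiple of a true one. That covers the groups of size one.

Consider a group $\{j,k\}$ with $d_j,d_k\ge2$, and a competing vector $x=a\beta_j+a'\beta_k$. For some $v\in V_j$ and $w\in V_k$, we have $\beta_j(2aa'\beta_k-v)=\beta_kw$. Since $\beta_j\notin V_k$, both sides vanish. Since $\beta_k\notin V_j$, it follows that $aa'=0$. So $x$ is again a multiple of a true vector.

In the remaining case, $\beta_k$ is a multiple of $e_i$, and $\beta_j$ has no block of size at least $N-2$. Let $\mu$ be the number of mismatches of $\beta_j$ among the curves other than $i$. Then $\mu\ge2(N-3)>N-1$ for large $N$, and the true count is $\mu+2(N-1)$.

Each competing vector has the form $a\beta_j+a'e_i$, and every pair containing $i$ must be mismatched at least once. If two competing vectors have $a\ne0$, the count is at least $2\mu+N-1$, which exceeds the true count. Otherwise exactly one has $a\ne0$, and its square differs from $\beta_j^2$ by a multiple of $e_i^2$. This forces $a=\pm1$ and $a'=0$, so all competing vectors are multiples of true ones. □

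We now drop the conditioning on block sizes. In proving lower bounds, we may reveal additional information to the estimator.

*Proof of Theorem 2 under condition 1.* With high probability there are at least $q/2$ solitary coefficients. Reveal all other coefficients. For each solitary one, reveal which of its two values, if either, is zero. Modulo constants, $\beta_j=z_je_{i_j}$, where the positions $i_j$ are uniform, the $z_j$ are centered normal with known variances, and all are independent. Now $D$ depends only on the sums of the $z_j^2$ at each position, while $S$ determines the number of solitary coefficients at each position.

Put $h=\lfloor\min(q/4,N^{2/3})\rfloor$. Call the $h$ solitary coefficients with the largest variances *hosts*, and the next $h$ *guests*. Reveal the positions of the hosts. With high probability we can form $\lfloor h/3\rfloor$ pairs of hosts, all at distinct positions. The number of pairs hit by a guest has mean of order $h^2/N\to\infty$ and variance at most its mean. It therefore tends to infinity in probability.

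In each pair that is hit, select the first guest. Conceal which of the two positions it occupies, its value $u$, and the two host values $z,z'$. Reveal everything else. The concealed positions are independent and equally likely to be either choice, and $S$ determines them. The data for one pair are

$$(z^2+u^2,\ z'^2)\qquad\text{or}\qquad(z^2,\ z'^2+u^2).$$

Divide each component by the variance of its host. Since the guest's variance is no larger, both laws have densities bounded below on $[2,3]^2$ by an absolute constant. Each position can thus be guessed with probability at most $1-c$. The pairs are conditionally independent, so the probability of guessing all positions tends to zero. □

**Reduction for condition 2.** By passing to subsequences and using the case just proved, we may assume $q=O(\sqrt N)$. Then (4) gives $\Lambda-\Lambda'\le N\sum\theta_jN^{-\theta_j}=O(N^{3/2}\ell)$. It therefore suffices to prove (5) when $\Lambda'\ell\ge(1+\epsilon)N^2/2$, with no assumption on $q$.

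Let $l^*$ be the finest level with $\theta_j>1$. Levels below $l^*-h$ contribute at most $M2^{l^*-h}\le M2^{-h}\Lambda'$ to $\Lambda'$. Taking $h$ to be a large constant, we can choose a set $J$ of coefficients from boundedly many consecutive levels such that

$$\theta_j>1\ \ (j\in J),\qquad\ell\sum_{j\in J}\theta_j=(1+\epsilon/2+o(1))n.$$

In particular, $|J|\asymp n/\ell$. Reveal the other coefficients and subtract their contributions. After rescaling, $c\le\tau_j\le1$ on $J$. Let $\Sigma(i,i')$ be the number of matches among the coefficients in $J$.

Use the stick-breaking representation $G_j=\sum_hw_{jh}\delta_{\zeta_{jh}}$ (Sethuraman, 1994), and let $B_{jh}$ be the set of curves assigned to atom $h$. Let $L_j$ be this set for the first nonzero atom. Let $\mathcal F$ be generated by the weights, the assignments, and the indicators of nonzero atoms. Then $\Sigma$ is $\mathcal F$-measurable up to a null set. Given $\mathcal F$, the nonzero atoms are independent normal variables.

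The next lemma will show that $D$ has a small density given $\mathcal F$. The one after it shows that $\Sigma$ has small point probabilities.

**Lemma 4.** *With high probability, there is an $\mathcal F$-measurable selection of $n$ nonzero atoms $(j,h)$ for which the columns $\mathbb 1_{L_j}\mathbb 1_{B_{jh}}\in\mathrm{Sym}^2\mathcal X=\mathbb R^n$ have determinant at least $N^{0.55n}$ in absolute value.*

*Proof.* A convex $a$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $a^2$ (Boucheron, Lugosi, and Massart, 2013, Theorem 3.17). Let $\xi$ have independent Bernoulli$(w)$ entries, let $Q$ be a matrix, and put $\mu^2=w(1-w)\|Q\|_F^2$. Since $\mathrm E\|Q\xi\|^2\ge\mu^2$, Chebyshev's inequality gives

$$P(\|Q\xi\|<\mu/2)\le16\|Q\|_{\mathrm{op}}^2/\mu^2.\tag{13}$$

We examine the coefficients in turn. Let $U$ be the orthogonal complement of the columns selected so far, and $P_U$ the projection onto it. The absolute determinant is the product of the lengths of the successive projected columns.

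*First phase: $\dim U\ge n/\ell^2$.* Fix $\eta>0$ with $(1-2\eta)(1+\epsilon/2)>1$. For the next coefficient, drop $j$ and let $w$ be the weight of its first nonzero atom. Call the nonzero atoms with $\eta M\ell\le h\le(1-\eta)M\ell$ *candidates*. The strong law gives $h^{-1}\log w_h\to-1/M$, and we have $\pi>1/M$. Hence, with probability $1-o(1)$:

- $w(1-w)\ge1/\ell$, and the first nonzero atom precedes the candidates;
- there are $(1-2\eta+o(1))\theta\ell$ candidates, at least a third of them with $h\le M\ell/2$;
- all candidates have $w_h=e^{-h/M}N^{o(1)}$.

Put $u_i=\sum_{i'\ne i}\|P_U(e_ie_{i'})\|^2$. These numbers are at most $N-1$ and sum to $2\dim U$. At least $N/(2\ell^2)$ of them are therefore at least $(N-1)/(2\ell^2)$. For each such $i$, (13) gives $\|P_U(e_i\mathbb 1_{L\setminus\{i\}})\|^2\ge cN/\ell^3$, except with probability $C\ell^3/N$. With high probability, at least $cN/\ell^3$ of these indices satisfy this bound and lie outside $L$.

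Let $Q$ have columns $P_U(e_i\mathbb 1_L)$, $i\notin L$. Then $\|Q\|_F^2\ge cN^2/\ell^6$. Also $\|Q\|_{\mathrm{op}}^2\le N$, since the arrays $e_i\mathbb 1_L$ have disjoint supports and squared length $|L|$.

Reveal the candidate sets $B_h$ one at a time. After each, update $U$ and delete the columns of $Q$ indexed by $B_h$. With high probability, at most $N^{1-\eta/2}$ columns are deleted in all. Each deletion, and each loss of a dimension of $U$, lowers $\|Q\|_F^2$ by at most $N$. So $\|Q\|_F^2\ge N^2/\ell^7$ throughout. The next set contains each remaining curve independently, with a common probability in $[w_h,1/2]$. By (13),

$$\|P_U(\mathbb 1_L\mathbb 1_{B_h})\|^2\ge w_hN^2/(8\ell^7)$$

except with probability $N^{-\eta+o(1)}$.

Thus, with probability $1-o(1)$ uniformly in the past, all the projected lengths are at least $N^{0.5}$, and a third of them are at least $N^{0.7}$. If all of the above holds, select every candidate. Otherwise select none and restore $U$. With high probability only $o(|J|)$ coefficients are wasted. By the choice of $\eta$, the phase then ends with at least $cn/\ell$ coefficients unused.

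*Second phase: $0<\dim U<n/\ell^2$.* Choose a unit vector $\omega\in U$ and a pair with $|\omega_{ii'}|\ge1/N$. The mixed second difference of $\langle\omega,\mathbb 1_L^2\rangle$ in the memberships of $i$ and $i'$ in $L$ is $-2\omega_{ii'}$. Hence $\|P_U\mathbb 1_L^2\|\ge1/(2N)$ with probability at least $\mathrm E\min(w,1-w)^2\ge c$. When this occurs, select the first nonzero atom. With high probability the unused coefficients suffice to reach $U=0$.

The product of the lengths from both phases is at least $N^{(17/30-o(1))n}$. □

**Lemma 5.** *There is an event $\mathcal G\in\mathcal F$ with $P(\mathcal G)\to1$ such that $P(\Sigma=y,\ \mathcal G)\le(C\ell/N)^{n/2}$ for every $y$.*

*Proof.* Let $J'$ consist of the coefficients in $J$ whose first two atoms are nonzero and have weights at least $1/4$. With high probability, $|J'|\ge c|J|$.

For $i\ge2$, condition on the weights, the indicators of nonzero atoms, and the assignments of curves $1,\dots,i$, with one exception: for curve $i$ and $j\in J'$, do not distinguish atom 1 from atom 2. The row $(\Sigma(i,i'))_{i'<i}$ is then a constant plus $\sum\xi_ja_j$. The sum runs over the $j\in J'$ with $i\in B_{j1}\cup B_{j2}$. The $\xi_j$ are independent Bernoulli variables with parameters in $[1/4,3/4]$, and $a_j\in\mathbb Z^{i-1}$ is the restriction of $\mathbb 1_{B_{j1}}-\mathbb 1_{B_{j2}}$ to the earlier curves.

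Given only the weights and the indicators, the coefficients in $J'$ are independent. Each supplies such a vector outside any prescribed proper subspace with probability at least $1/8$. Choosing greedily, the vectors contain $K\ge cN/\ell$ disjoint bases of $\mathbb R^{i-1}$, except with probability $e^{-c|J|}$. Let $\mathcal G_i$ be the event that they do, and put $\mathcal G=\bigcap_i\mathcal G_i$.

We use the Fourier argument of Halász (1977). Put $\varphi(u)=(1-\tfrac34\sin^2\pi u)^{1/2}$. On $\mathcal G_i$, each conditional point probability of the row is at most

$$\int_{[0,1]^{i-1}}\prod_j\varphi(\langle a_j,u\rangle)\,du\le\Big(\int_0^1\varphi^K\Big)^{i-1}\le(C/K)^{(i-1)/2}.$$

The first inequality uses Hölder's inequality over the bases, and the fact that a nonsingular integer matrix preserves the uniform measure on the torus. The conditioning at step $i$ determines $\mathcal G_2,\dots,\mathcal G_i$ and all earlier rows, so these bounds multiply. □

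*Proof of (5).* Make the selection of Lemma 4, and let $m_j$ be the number of atoms selected from coefficient $j$. The Jacobian of $D$ with respect to the selected atoms is $2^nf$, where $f=\det(\beta_j\mathbb 1_{B_{jh}})$. Let $z_j$ be the first nonzero atom of $G_j$. Then $f$ has degree at most $m_j$ in $z_j$, and the coefficient $f_0$ of $\prod_jz_j^{m_j}$ is the determinant in Lemma 4.

Condition on $\mathcal F$ and on the atoms other than the $z_j$. Number $J$ as $1,\dots,|J|$, and let $f_k(z_1,\dots,z_k)$ be the coefficient of $\prod_{j>k}z_j^{m_j}$ in $f$. The ratio $f_k/f_{k-1}$ is monic of degree $m_k$ in $z_k$. Since $\sup_{a\in\mathbb C}\mathrm E\log^+(1/|z_k-a|)\le C$, factoring these polynomials gives

$$\mathrm E\log^+|f_0/f|\le C\sum_km_k=Cn.$$

By Markov's inequality, $|f|\ge N^{0.54n}$ with high probability.

Given $\mathcal F$ and the unselected atoms, $D$ is a quadratic function of $n$ variables whose joint density is at most $C^n$. By Bézout's theorem, each value has at most $2^n$ nonsingular preimages. The change of variables formula gives, for every Borel set $\Omega$,

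$$P\big(D\in\Omega,\ |f|\ge N^{0.54n}\mid\mathcal F\big)\le C^nN^{-0.54n}\,\mathrm{vol}(\Omega).\tag{14}$$

Each entry of $D$ is a sum of at most $N^2$ independent, uniformly subexponential variables. By Bernstein's inequality, $D$ lies with high probability in a fixed cube of volume $(2N\ell)^n$.

Let $\tilde\Sigma(D)$ be any estimator. For an integer array $y$, let $\Omega_y$ be the part of the cube where $\|\tilde\Sigma-y\|_1\le nN^{1/30}$. An $\ell_1$-ball of this radius contains at most $(CN^{1/30})^n$ integer points, so $\sum_y\mathrm{vol}(\Omega_y)\le(C\ell N^{1+1/30})^n$. Lemma 5 and (14) now give

$$\begin{aligned}P\big(\|\tilde\Sigma-\Sigma\|_1\le nN^{1/30}\big)&\le o(1)+\sum_yP(\Sigma=y,\ \mathcal G)\,C^nN^{-0.54n}\,\mathrm{vol}(\Omega_y)\\&\le o(1)+\big(C\ell^{3/2}N^{1/30-0.04}\big)^n\longrightarrow0.\end{aligned}$$

The bound is uniform over estimators, so it also covers randomized ones. This proves (5) and completes the proof of Theorem 2. □
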